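# A QUADRATIC LOWER BOUND FOR UNIFORM GLOBAL OPTIMALITY IN INDUCTIVE MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inductive matrix completion (IMC) uses row and column features to reduce the completion of a large matrix to the recovery of a real $d_1\times d_2$ target of rank $r$. Order $r(d_1+d_2)$ entries can determine every such target. We show that far more can be needed to remove wrong local minima from the rank-$r$ factorized least-squares objective. If all local minima recover the target, for every rank-$r$ target, then at least $d_1d_2/9$ entries have been observed. This holds for all features, all sampling patterns and all weights that do not depend on the target. For fixed rank and $d_1=d_2=d$, suitable features need only $(1/2+o(1))d^2$ entries. For uniform sampling with isotropic features of comparable norms, we also prove lower bounds for incoherent targets and for random rank-one targets.

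***Index Terms*—** inductive matrix completion, local minima, sample complexity, lower bounds, operator scaling

## 1. INTRODUCTION

In inductive matrix completion [2, 3], one observes $m$ entries of $M^*=XW^*Y^T$. The feature matrices $X,Y$ are known, and the target $W^*\in\mathbb R^{d_1\times d_2}$ has rank $r$. Each entry is a rank-one measurement of $W^*$. For this discussion, let $d_1=d_2=d$ and let $M^*$ be $n\times n$.

Convex methods make full use of the side information. With $O(rd)$ Gaussian rank-one measurements, nuclear norm minimization recovers all rank-$r$ targets simultaneously [6]. Factorized methods, which optimize over $W=UV^T$, are cheaper and have guarantees when suitably initialized [7, 9]. To dispense with initialization, one wants every local minimum to be correct.

Ghassemi, Sarwate and Goela [1] began the study of this question for IMC. They derive a restricted isometry property (RIP), apply the framework of Ge, Jin and Zheng [4], and report a sample complexity of $O(dr\max\{r^2,\log^2n\})$. An RIP guarantee is *uniform*: one sample serves all targets. However, their proof applies an incoherence assumption to all subspaces, which forces the incoherence parameter to be large. Zilber and Nadler [5] observed that the bound is then cubic in $d$, and proved a uniform guarantee with $O(d^2\log n)$ entries for incoherent features. Recently McRae [8] bypassed the RIP. He showed that $O(rd\log d)$ sub-Gaussian rank-one measurements suffice for one target fixed in advance.

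Existing negative results leave room for a nearly linear uniform guarantee. Gaussian rank-one measurements lack the RIP when $m\ll d^2$ [6, 7], but this excludes only one proof technique for one distribution. Poor local minima have been constructed for particular sensing operators [10, 11] and for classes of ordinary completion patterns [12]. To our knowledge, the only lower bounds valid for all features and patterns have been dimension counts of order $rd$.

We prove three results, all over the reals and with factors of exactly $r$ columns.

- **All targets.** A uniform guarantee needs $m\ge d_1d_2/9$, however the features, entries and weights are designed. If the entries determine all matrices of rank at most $r$ and $m\ll d_1d_2$, some target has $2^{\Omega(\sqrt{d_1d_2/m})}$ poor local minima (Theorem 1).
- **Incoherent and random targets.** Consider uniform sampling with isotropic features of comparable norms, and again require that the entries determine all matrices of rank at most $r$. A guarantee for all $\nu$-incoherent targets needs $\Omega(\nu d)$ entries, for $\nu$ between a constant multiple of its least possible value and $d$. A single random rank-one target needs $\Omega(d\log d)$ (Theorem 2).
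- **Tightness.** For fixed rank, $O(\nu d)$ entries suffice with sub-Gaussian features, and $(1/2+o(1))d^2$ suffice for all targets with sign features (Theorem 3).

Thus the quadratic term in [5] cannot be lowered, and at rank one the logarithm in [8] cannot be removed. For $r\ge2$ our bad targets may be ill-conditioned. The guarantees in [1, 5, 8] cover such targets.

## 2. PROBLEM MODEL

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A *target* is a matrix of rank exactly $r$, where $1\le r\le\min(d_1,d_2)$. A local minimum is *poor* if it is not global.

**Inductive Matrix Completion.** Let $x_k\in\mathbb R^{d_1}$ and $y_k\in\mathbb R^{d_2}$ be the rows of $X$ and $Y$ belonging to the $k$-th observed entry. A *design* consists of these $m$ pairs and weights $w_k>0$. Put
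$$\mathcal A(W)=\big(\sqrt{w_k}\,x_k^TWy_k\big)_{k=1}^m,\qquad Q(W)=\|\mathcal A(W)\|^2 .$$
For $U\in\mathbb R^{d_1\times r}$, $V\in\mathbb R^{d_2\times r}$ and any $\lambda\ge0$, the objective is
$$f(U,V)=\mathcal L\big(\mathcal A(UV^T-W^*)\big)+\lambda\|U^TU-V^TV\|_F^2 .\tag{1}$$
The regularizer is printed in [1] with $UU^T-VV^T$, which is undefined when $d_1\ne d_2$. We use the form in [4], which [1] follows.

The loss $\mathcal L$ is continuous and nonnegative, and for some $\chi\ge1$ it satisfies
$$\|e\|^2\le\mathcal L(e)\le\chi\|e\|^2\quad\text{near }e=0.\tag{2}$$
Least squares has $\chi=1$. An entrywise loss with positive curvature at zero, such as the Huber or Cauchy loss, satisfies (2) for every $\chi>1$ with suitable weights. Neither the design nor $\mathcal L$ depends on the target.

**Definition 1.** *A target is* benign *if every local minimum of $f$ satisfies $UV^T=W^*$. A design is* identifiable *if $Q(H)>0$ for every nonzero $H$ of rank at most $2r$.*

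If all targets are benign, the design is identifiable. Indeed, the SVD writes any $H$ of rank at most $2r$ as $W^*-W$ with $\operatorname{rank}W^*=r\ge\operatorname{rank}W$. If $Q(H)=0$, a balanced factorization of $W$ (one with $U^TU=V^TV$) is a global minimum, so $W=W^*$.

An identifiable design satisfies, for some $\alpha>0$,
$$Q(H)\ge\alpha\|H\|_F^2\ \text{ whenever }\operatorname{rank}H\le2r,\qquad m\ge r\max(d_1,d_2).\tag{3}$$
The first claim follows from compactness. The second holds because $\mathcal A$ is injective on matrices supported on $r$ fixed rows, or on $r$ fixed columns.

Theorem 1 needs no further assumptions. Theorems 2 and 3 use the following two.

**Assumption 1** (Side information). *We have $d_1=d_2=d$, $X^TX=n_1I$ and $Y^TY=n_2I$, where $n_1,n_2$ are the numbers of rows. Every row has squared norm in $[d/2,2d]$.*

**Assumption 2** (Sampling model). *The $m$ index pairs are independent and uniform, $w_k=1/m$, and $\mathcal L(e)=\|e\|^2$.*

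Together they give $\mathbb E(x_k^THy_k)^2=\|H\|_F^2$ for each fixed $H$.

**Definition 2.** *A target with compact SVD $\bar U\Sigma\bar V^T$ is* $\nu$-incoherent *if $\|\bar U^Tx\|^2\le\nu$ and $\|\bar V^Ty\|^2\le\nu$ for all rows $x$ of $X$ and $y$ of $Y$. Let $\nu_0$ be the least $\nu$ for which such a target exists.*

In the notation of [1], $\nu=\mu\bar r$ with $\bar r=\max\{r,\log n_1,\log n_2\}$. Under Assumption 1, averaging over rows gives $\nu_0\ge r$, and random subspaces give $\nu_0=O(\bar r)$.

The features are *$K$-sub-Gaussian* if a uniformly chosen row $x$ of either matrix has $\mathbb E\exp((x^Tu)^2/K^2)\le2$ for all unit $u$. Under Assumption 1 this requires exponentially many rows. An example is given by the *sign features*, whose rows are all the vectors of $\{\pm1\}^d$.

## 3. GEOMETRIC ANALYSIS

Our main result applies to every design.

**Theorem 1.** *Consider the objective (1) with a loss satisfying (2).*

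*(a) If every rank-$r$ target is benign, then*
$$m\ge\frac{d_1d_2}{9\chi}.$$
*Every identifiable design with fewer entries has a target with a poor local minimum.*

*(b) Every identifiable design has a target with at least $2^{N-2}-1$ poor local minima having distinct products $UV^T$, where $N=\big\lfloor\frac1{46}\sqrt{d_1d_2/(\chi m)}\big\rfloor$.*

The idea is easiest to see at rank one. Two observed entries $M_{ij},M_{i'j'}$ determine the product $M_{ij'}M_{i'j}$ but not the signs of its factors. These signs cannot change along a continuous path unless one of the two fitted entries passes through zero. In suitable coordinates, crossing zero costs about $1/m$, whereas a matrix with reversed signs costs only about $1/(d_1d_2)$. A local minimum is then trapped on the wrong side.

Sign reversals also underlie the examples of Yalcin et al. [12]. Here they must be found in an arbitrary design. We first state the trapping argument for any rank.

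**Lemma 1.** *Let the design be identifiable. For $a=1,\dots,N$, let vectors $\xi_a,\eta_a$ and numbers $p_a>0$ satisfy $Q(Z)\ge p_a(\xi_a^TZ\eta_a)^2$ for all $Z$. Put*
$$\operatorname{sg}(Z)=\big(\operatorname{sign}(\xi_1^TZ\eta_a)\big)_{a=2}^N .$$
*Suppose $Z^*,Z'$ have rank at most one and*
$$\operatorname{sg}(Z')\ne\operatorname{sg}(Z^*),\qquad \chi Q(Z'-Z^*)<B:=\min_a p_a(\xi_a^TZ^*\eta_a)^2,\tag{4}$$
*and that (2) holds for $\|e\|^2\le B$. Let $U_0$ and $V_0$ have $r-1$ orthonormal columns, orthogonal to all $\xi_a$ and all $\eta_a$ respectively.*

*Then for all large $R$, the matrix $W^*=RU_0V_0^T+Z^*$ has rank $r$, and $f$ has a poor local minimum with $\operatorname{sg}(UV^T)=\operatorname{sg}(Z')$. For $r=1$, the target is $Z^*$ itself.*

*Proof.* Write $Z^*=uv^T$. Since $B>0$, we have $\xi_1^Tu\ne0$ and $\eta_1^Tv\ne0$. So $u,v$ lie outside the column spaces of $U_0,V_0$, and $W^*$ has rank $r$.

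Fix $\beta$ with $\chi Q(Z'-Z^*)<\beta<B$, and let
$$\mathcal C=\{Z:\ \operatorname{rank}(RU_0V_0^T+Z)\le r,\ \ Q(Z-Z^*)\le\beta\}.$$
This closed set contains $Z'$. For $Z\in\mathcal C$, the matrix $Z-Z^*$ has rank at most $2r$. By (3), $\mathcal C$ is therefore bounded independently of $R$. On $\mathcal C$ we also have
$$|\xi_a^TZ\eta_a|\ge(\sqrt B-\sqrt\beta)/\sqrt{p_a}>0.\tag{5}$$

For $Z\in\mathcal C$ and $a\ge2$, the $(r+1)\times(r+1)$ matrix
$$[U_0,\xi_1,\xi_a]^T(RU_0V_0^T+Z)[V_0,\eta_1,\eta_a]$$
is singular. It equals $\operatorname{diag}(RI_{r-1},0)$ plus a bounded matrix. Dividing its determinant by $R^{r-1}$ gives, uniformly on $\mathcal C$,
$$(\xi_1^TZ\eta_1)(\xi_a^TZ\eta_a)-(\xi_1^TZ\eta_a)(\xi_a^TZ\eta_1)=O(1/R).\tag{6}$$
For large $R$, (5) and (6) show that $\xi_1^TZ\eta_a$ never vanishes on $\mathcal C$. Hence
$$\mathcal C'=\{Z\in\mathcal C:\operatorname{sg}(Z)=\operatorname{sg}(Z')\}$$
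is compact and relatively open in $\mathcal C$.

Let $\hat Z$ minimize $\mathcal L(\mathcal A(Z-Z^*))$ over $\mathcal C'$. By (2),
$$Q(\hat Z-Z^*)\le\chi Q(Z'-Z^*)<\beta .$$
Thus every matrix of rank at most $r$ near $\hat W=RU_0V_0^T+\hat Z$ lies in $RU_0V_0^T+\mathcal C'$, and its loss is at least that of $\hat W$. At a balanced factorization of $\hat W$ the regularizer vanishes, so this factorization is a local minimum of $f$. Finally, $\operatorname{sg}(\hat W)=\operatorname{sg}(Z')\ne\operatorname{sg}(W^*)$. By (2) and (3), its value is positive. ∎

Condition (4) is unchanged when $Z^*,Z'$ are multiplied by a common positive number, so the requirement on (2) can always be met. The matrices $U_0,V_0$ exist whenever $r-1+N\le\min(d_1,d_2)$.

Condition (4) is also invariant under invertible changes of feature coordinates, with the inverse changes applied to $Z^*,Z'$. We may therefore verify it in any coordinates and apply Lemma 1 in the original ones. We choose coordinates by operator scaling, in the sense of Gurvits [14], and include the short proof.

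**Lemma 2.** *For an identifiable design, after discarding zero measurements, there are feature coordinates in which*
$$Q(Z)=\sum_k\pi_k(\hat x_k^TZ\hat y_k)^2,\qquad \sum_k\pi_k\hat x_k\hat x_k^T=\frac I{d_1},\qquad \sum_k\pi_k\hat y_k\hat y_k^T=\frac I{d_2},$$
*where $\hat x_k,\hat y_k$ are unit vectors and $\pi$ is a probability vector.*

*Proof.* Minimize
$$\Phi(P_1,P_2)=\sum_kw_k(x_k^TP_1x_k)(y_k^TP_2y_k)$$
over positive definite $P_1,P_2$ of determinant one. Expanding in their eigenvectors and using (3) gives $\Phi\ge\alpha\operatorname{Tr}P_1\operatorname{Tr}P_2$. Since $\operatorname{Tr}P_i\ge d_i$, the sublevel sets are compact and a minimizer exists.

Replace $x_k,y_k$ by $P_1^{1/2}x_k,P_2^{1/2}y_k$, so that the minimizer becomes $(I,I)$. The Lagrange conditions say that $\sum_kw_k\|y_k\|^2x_kx_k^T$ and $\sum_kw_k\|x_k\|^2y_ky_k^T$ are multiples of the identity. Rescale all $x_k$ by a common factor so that the numbers $\pi_k=w_k\|x_k\|^2\|y_k\|^2$ sum to one. Normalizing the vectors and taking traces completes the proof. ∎

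In these coordinates, independent indices $k,l\sim\pi$ satisfy
$$\mathbb E\,Q(\hat x_k\hat y_l^T)=\sum_j\pi_j\,\mathbb E\langle\hat x_j,\hat x_k\rangle^2\,\mathbb E\langle\hat y_j,\hat y_l\rangle^2=\frac1{d_1d_2}.\tag{7}$$
They also satisfy
$$\mathbb E\min(\pi_k,\pi_l)\ge\frac8{9m}.\tag{8}$$
To prove (8), sort $\pi$ in decreasing order and put $t_j=\pi_1+\dots+\pi_j$. Two applications of Cauchy–Schwarz give
$$\mathbb E\min(\pi_k,\pi_l)=2\sum_j\pi_j\int_{t_{j-1}}^{t_j}t\,dt\ \ge\ 2\sum_j\Big(\int_{t_{j-1}}^{t_j}\sqrt t\,dt\Big)^2\ \ge\ \frac2m\Big(\frac23\Big)^2 .$$

*Proof of Theorem 1(a).* It suffices to treat an identifiable design with $m<d_1d_2/(9\chi)$. By (3), $r<\min(d_1,d_2)/9$, so there is room for $U_0,V_0$ with $N=2$.

Draw $k,l\sim\pi$ and uniform signs $\epsilon,\epsilon'$, all independently. Set
$$\xi_1=\hat x_k,\quad\xi_2=\epsilon\hat x_l,\quad\eta_1=\hat y_k,\quad\eta_2=\epsilon'\hat y_l,\quad p_1=\pi_k,\quad p_2=\pi_l,$$
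$$Z^*=(\xi_1+\xi_2)(\eta_1+\eta_2)^T,\qquad Z'=(\xi_1-\xi_2)(\eta_1-\eta_2)^T .$$
With $c=\langle\xi_1,\xi_2\rangle$ and $c'=\langle\eta_1,\eta_2\rangle$, we have
$$\xi_a^TZ^*\eta_b=(1+c)(1+c')\ \text{ for all }a,b,\qquad \xi_1^TZ'\eta_2=-(1-c)(1-c')\le0 .$$
Thus $B=\min(\pi_k,\pi_l)(1+c)^2(1+c')^2$. The average of $(1+c)^2(1+c')^2$ over the signs is $(1+c^2)(1+c'^2)\ge1$. By (8), $\mathbb EB\ge8/(9m)$.

On the other hand,
$$Z^*-Z'=2(\epsilon'\hat x_k\hat y_l^T+\epsilon\hat x_l\hat y_k^T).$$
The cross term in $Q$ averages to zero, so (7) gives $\mathbb EQ(Z'-Z^*)=8/(d_1d_2)$. Therefore
$$\mathbb E\big[B-\chi Q(Z'-Z^*)\big]\ge\frac8{9m}-\frac{8\chi}{d_1d_2}>0 .$$
Some outcome has $\chi Q(Z'-Z^*)<B$. For that outcome $B>0$, so $\xi_1^TZ^*\eta_2>0$ and the signs in (4) differ. Lemma 1 applies. ∎

*Proof of Theorem 1(b).* Assume $N\ge3$, since otherwise there is nothing to prove. By (3),
$$2116\,rN^2\le\min(d_1,d_2),\tag{9}$$
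which leaves room for $U_0,V_0$.

The indices with $\pi_k\ge1/(2m)$ have total mass at least $1/2$. Draw $k_1,\dots,k_N$ independently from $\pi$ conditioned on these indices. Put $\xi_a=\epsilon_a\hat x_{k_a}$ and $\eta_a=\epsilon_a'\hat y_{k_a}$ with independent uniform signs, and take $p_a=1/(2m)$. The conditioned law is at most $2\pi$, so for $a\ne b$,
$$\mathbb EQ(\xi_a\eta_b^T)\le\frac4{d_1d_2},\qquad\mathbb E\langle\xi_a,\xi_b\rangle^2\le\frac2{d_1},\qquad\mathbb E\langle\eta_a,\eta_b\rangle^2\le\frac2{d_2}.$$

For $s\in\{\pm1\}^N$, write
$$Z_s=\Big(\sum_as_a\xi_a\Big)\Big(\sum_as_a\eta_a\Big)^T=\sum_a\xi_a\eta_a^T+O_s,\qquad O_s=\sum_{a\ne b}s_as_b\,\xi_a\eta_b^T .$$
Call $s$ *good* if $Q(O_s)\le16N^2/(d_1d_2)$ and, for every $a$,
$$\Big|\sum_{b\ne a}s_b\langle\xi_a,\xi_b\rangle\Big|\le\frac12,\qquad\Big|\sum_{b\ne a}s_b\langle\eta_a,\eta_b\rangle\Big|\le\frac12 .$$
The random signs cancel all cross terms in the second moments. By Markov's inequality, the first condition fails with probability at most $1/4$. The others fail with total probability at most $16N^2/\min(d_1,d_2)\le1/4$, by (9). Fix an outcome with at least $2^{N-1}$ good vectors.

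For good $s$, we have $|\xi_a^TZ_s\eta_a|\ge1/4$ and $\operatorname{sg}(Z_s)=(s_1s_a)_{a\ge2}$. So the good vectors realize at least $2^{N-2}$ sign patterns. Let $Z^*=Z_{s^*}$ for one good $s^*$. Then every good $s$ satisfies
$$\chi Q(Z_s-Z^*)=\chi Q(O_s-O_{s^*})\le\frac{64\chi N^2}{d_1d_2}<\frac1{32m}\le B .$$
Apply Lemma 1 to each pattern other than that of $Z^*$, with one sufficiently large $R$. ∎

For example, the $O(rd)$ Gaussian measurements from which the convex program of [6] recovers every target leave $2^{\Omega(\sqrt{d/r})}$ poor local minima for some target when $r\ll d$.

The targets just constructed are aligned with observed features. We now show how much of the obstruction remains for incoherent targets.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Let $2000\,\nu_0\le\nu\le d$. With probability at least $1-10^5m/(\nu d)$, either the design is not identifiable or some $\nu$-incoherent rank-$r$ target has a poor local minimum.*

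*(b) Let $r=1$ and $W^*=uv^T$, where $u,v\sim\mathcal N(0,I_d)$ are independent of each other and of the sample. Suppose $d\to\infty$ and $m=o(d\log d)$. With probability $1-o(1)$, either the design is not identifiable or $W^*$ has a poor local minimum.*

*Proof.* By (3), we may assume $m\ge d$. Put $\xi_k=x_k/\|x_k\|$, $\eta_k=y_k/\|y_k\|$ and $p_k=\|x_k\|^2\|y_k\|^2/m$. Then $Q(Z)=\sum_kp_k(\xi_k^TZ\eta_k)^2$, and for $k\ne l$,
$$\frac{d^2}{4m}\le p_k\le\frac{4d^2}m,\qquad \mathbb E\langle\xi_k,\xi_l\rangle^2\le\frac2d,\qquad\mathbb E\langle\eta_k,\eta_l\rangle^2\le\frac2d.\tag{10}$$

*(a)* Except with probability $4\cdot10^4/d$, both $c=\langle\xi_1,\xi_2\rangle$ and $c'=\langle\eta_1,\eta_2\rangle$ have magnitude at most $1/100$. Condition on such first two samples.

Let $\bar U,\bar V$ be the singular vectors of a fixed $\nu_0$-incoherent target. Let $\Pi$ project onto $\operatorname{span}(\xi_1,\xi_2)$, and define
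$$\tau^2=\frac\nu{400d},\qquad\tilde U=(I-\Pi)\bar U+\tau(\xi_1+\xi_2)e_r^T .$$
Define $\tilde V$ in the same way from $\bar V,\eta_1,\eta_2$. We have $\|\Pi\bar U\|^2\le4\nu_0/(0.99d)\le\tau^2$, so $\|\tilde U-\bar U\|\le3\tau\le0.15$. Hence $\tilde U$ has full column rank. The projection of any row $x$ of $X$ onto its column space has norm at most
$$\frac{\|\tilde U^Tx\|}{0.85}\le\frac{\sqrt{\nu_0}+3\tau\sqrt{2d}}{0.85}\le\sqrt\nu .$$
The same holds for $\tilde V$.

Let $U_0,V_0$ be orthonormal bases for the spans of the first $r-1$ columns of $\tilde U,\tilde V$, and let $u,v$ be the last columns. With $Z^*=uv^T$, the target in Lemma 1 is $\nu$-incoherent. Set
$$u'=u-2\tau\xi_1,\qquad v'=v-2\tau\eta_1,\qquad Z'=u'v'^T,\qquad\Delta=Z'-Z^* .$$
For $a,b\in\{1,2\}$,
$$\xi_a^TZ^*\eta_b=\tau^2(1+c)(1+c'),\qquad\xi_1^TZ'\eta_2=-\tau^2(1-c)(1-c'),\qquad\xi_a^T\Delta\eta_a=-2\tau^2(c+c').$$
So the signs in (4) differ, and $B\ge0.24\,d^2\tau^4/m$. The first two samples contribute at most $0.013\,d^2\tau^4/m$ to $Q(\Delta)$.

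The other samples are independent of $\Delta=-2\tau(\xi_1v'^T+u\eta_1^T)$. Since $\|u\|,\|v'\|\le1.1$, their expected contribution is at most $\|\Delta\|_F^2\le20\tau^2$. It exceeds $0.2\,d^2\tau^4/m$ with probability at most $4\cdot10^4m/(\nu d)$. Otherwise (4) holds and Lemma 1 applies. Since $m\ge d\ge\nu$, the two failure probabilities sum to less than $10^5m/(\nu d)$.

*(b)* We reflect the target along an unusually large sample. Liu, Wang and Wu [13] perturb along such a sample to show that one-point convexity fails in Gaussian phase retrieval.

Let $q=\lfloor d^{1/4}\rfloor$, and let $\Gamma,\Gamma'$ be the Gram matrices of $(\xi_j)_{j\le q}$ and $(\eta_j)_{j\le q}$. By (10) and Markov's inequality, with probability $1-o(1)$,
$$\|\Gamma-I\|_F^2+\|\Gamma'-I\|_F^2\le d^{-1/4}.\tag{11}$$
Condition on such first $q$ samples. The variables $a_j=\xi_j^Tu$ and $b_j=\eta_j^Tv$, for $j\le q$, are jointly Gaussian with covariance $\operatorname{diag}(\Gamma,\Gamma')$. By (11), their relative entropy with respect to independent standard Gaussians is $O(d^{-1/4})$. By Pinsker's inequality, the total variation distance is $o(1)$.

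Now put $\tau=\frac15\sqrt{\log d}$. Two independent standard Gaussians both lie in $[\tau,2\tau]$ with probability at least $\frac{\tau^2}{2\pi}d^{-4/25}\gg1/q$. Hence, with probability $1-o(1)$, all of the following hold:

- some distinct $k,l\le q$ have $a_k,b_k,a_l,b_l\in[\tau,2\tau]$;
- $|a_j|,|b_j|\le5\tau$ for all $j\le q$;
- $\|u\|^2,\|v\|^2\le2d$.

Condition on such $u,v$, and relabel so that $k=1$ and $l=2$. Set
$$u'=u-2a_1\xi_1,\qquad v'=v-2b_1\eta_1,\qquad Z^*=uv^T,\qquad Z'=u'v'^T .$$
With $N=2$, we have $B\ge d^2\tau^4/(4m)$. For large $d$,
$$\xi_1^TZ'\eta_2=-a_1(b_2-2b_1\Gamma'_{12})<0<\xi_1^TZ^*\eta_2 .$$

Let $\Delta=Z'-Z^*=-2a_1\xi_1v'^T-2b_1u\eta_1^T$. Then $\xi_1^T\Delta\eta_1=0$, and for $2\le j\le q$,
$$|\xi_j^T\Delta\eta_j|\le36\tau^2\big(|\Gamma_{1j}|+|\Gamma'_{1j}|\big).$$
By (10) and (11), the first $q$ samples contribute $o(B)$ to $Q(\Delta)$. The others have expected contribution at most $\|\Delta\|_F^2\le128\tau^2d$, which is $o(B)$ because $m=o(d\tau^2)$. So (4) holds with probability $1-o(1)$, and Lemma 1 applies. ∎

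At rank one, an obstruction remains even without identifiability. The right side of (6) is then exactly zero. For $m\ge d$, on the events above, every continuous path from a balanced factorization of $Z'$ to the solution must raise $f$ to at least $B$.

Finally, we show that these lower bounds are attained up to constants.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose the features are $K$-sub-Gaussian, $\nu\ge1$ and $m\ge C\nu d$, where $C$ depends only on $r,K$. With probability at least $1-3e^{-d}$, the design is identifiable and every $\nu$-incoherent target is benign.*

*(b) Fix $r$ and $\delta>0$. For sign features and $m\ge(\frac12+\delta)d^2$, with probability tending to one as $d\to\infty$, every target is benign.*

*Proof.* We use two deterministic results for least squares with $\lambda=0$. Suppose $Q(H)\ge\alpha\|H\|_F^2$ on matrices of rank at most $2r$, with $\alpha>0$. Then every second-order critical point satisfies $UV^T=W^*$ under either of the following conditions:

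1. $Q(H)\le\beta\|H\|_F^2$ on the tangent space $\{F\bar V^T+\bar UG^T\}$ at $W^*$, with $\beta/\alpha<6/(\sqrt5+2)$ [8, Theorem 1.1].
2. $Q(H)\le\beta\|H\|_F^2$ on all matrices of rank at most $2r$, with $\beta/\alpha<3$ ([15], restated in [8, equations (4)–(5)]).

Both extend to $\lambda>0$. At a second-order critical point of $f$, put $D=U^TU-V^TV$ and $J=U^TU+V^TV$. For symmetric $E$, the curve $(Ue^{tE},Ve^{-tE})$ preserves the loss and has $\dot D=EJ+JE$ at $t=0$. Stationarity with $E=D$ gives $\operatorname{Tr}(DJD)=0$. So $UD=VD=0$, and hence $D=0$.

The point is therefore critical for the loss alone, and each $(UE,-VE)$ lies in the kernel of the loss Hessian. For any direction, the block of $\dot D$ on $\ker J$ vanishes, so adding a suitable $(UE,-VE)$ makes $\dot D=0$. This removes the regularizer's Hessian term and leaves the loss term unchanged. The loss Hessian is thus positive semidefinite.

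It remains to bound $Q$. We split large and small measurements, as is standard in covariance estimation [17]. For a set $S$ of samples, let $X_S,Y_S$ have rows $x_k^T,y_k^T$, $k\in S$.

**Lemma 3.** *Let the features be $K$-sub-Gaussian, let $\varepsilon\in(0,1)$, and let $\rho=m/d$ be sufficiently large in terms of $r,K,\varepsilon$. With probability at least $1-3e^{-d}$, every $H$ of rank at most $2r$ with $\|H\|_F=1$ admits a set $S$ such that*
$$|S|\log(e\rho)\le\varepsilon d,\qquad\|X_S\|^2,\|Y_S\|^2\le48K^2d,$$
$$1-\varepsilon\le Q(H)\le1+\varepsilon+\frac1m\sum_{k\in S}(x_k^THy_k)^2 .\tag{12}$$

*Proof of Lemma 3.* For a unit vector $u$ and $|S|=s$, Markov's inequality gives $\mathbb P(\|X_Su\|^2>K^2t)\le2^se^{-t}$. Take $t=3d+3s\log(em/s)$. Apply a union bound over all $S$ and a $1/2$-net of size at most $5^d$, and use $s\log(d/s)\le d$. With probability at least $1-2e^{-d}$,
$$\|X_S\|^2,\|Y_S\|^2\le24K^2\big(d+|S|\log(e\rho)\big)\quad\text{for all }S.\tag{13}$$

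Write $z_k=x_k^THy_k$. Then $\mathbb Ez_k^2=1$. Since $\|H\|_*\le\sqrt{2r}$, we also have $\mathbb Ez_k^4\le C_1$ for some $C_1=C_1(r,K)$. Set
$$T=\Lambda\log(e\rho),\qquad\Lambda=\max\big\{48K^2\sqrt{2r}/\varepsilon,\ \sqrt{2C_1/\varepsilon}\big\},\qquad\varphi(z)=\min(z^2,T^2).$$
Then $1-\varepsilon/2\le\mathbb E\varphi(z_k)\le1$.

For independent signs $\epsilon_k$ and $m\ge d$, Bernstein's inequality and a net give $\mathbb E\|\sum_k\epsilon_kx_ky_k^T\|=O(K^2\sqrt{md})$. As $\varphi$ is $2T$-Lipschitz, symmetrization and contraction [16] yield
$$\mathbb E\sup_H\Big|\frac1m\sum_k\varphi(z_k)-\mathbb E\varphi(z_1)\Big|=O\big(K^2T\sqrt{r/\rho}\big)\le\frac\varepsilon4$$
for large $\rho$. Changing one sample moves the supremum by at most $T^2/m$. By the bounded differences inequality, the supremum exceeds $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2m/(8T^4))\le e^{-d}$, again for large $\rho$.

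Outside this event, (12) holds with $S=\{k:|z_k|>T\}$. The SVD of $H$ and Cauchy–Schwarz give
$$T|S|\le\sum_{k\in S}|z_k|\le\sqrt{2r}\,\|X_S\|\,\|Y_S\| .$$
By (13) and the choice of $\Lambda$, this implies $|S|\log(e\rho)\le\varepsilon d$. Substituting into (13) proves the norm bounds. ∎

For part (a) of Theorem 3, take $\varepsilon=1/10$. The lower bound in (12) gives identifiability. A unit tangent vector at a $\nu$-incoherent target can be written $H=F\bar V^T+\bar UG^T$ with $\|F\|_F^2+\|G\|_F^2=1$. Hence
$$\sum_{k\in S}(x_k^THy_k)^2\le2\nu\big(\|X_SF\|_F^2+\|Y_SG\|_F^2\big)\le96K^2\nu d\le m/10 .$$
Condition 1 holds with $\beta/\alpha=1.2/0.9<6/(\sqrt5+2)$.

For part (b), fix a small $\theta>0$. The vectors $x_k$ have independent sign entries. By the sparse RIP for sign matrices [18], there is $c_\theta>0$ such that, with probability $1-o(1)$, $\|X_S\|^2\le(1+\theta)d$ whenever $|S|\log m\le c_\theta d$.

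Here $\log m\le2\log(e\rho)$. So this bound covers the sets of Lemma 3 if $\varepsilon\le\min(\theta,c_\theta/2)$. Since $\|y_k\|^2=d$,
$$\sum_{k\in S}(x_k^THy_k)^2\le d\,\|X_SH\|_F^2\le(1+\theta)d^2 .$$
Thus $\beta/\alpha\le\frac{1+\theta}{1-\theta}(1+d^2/m)<3$ for $\theta$ small in terms of $\delta$, and condition 2 holds. ∎

## 4. CONCLUSION

A guarantee that all local minima of the rank-$r$ factorized IMC objective are correct, for all targets at once, requires at least $d_1d_2/9$ entries under least squares. No choice of features, sampling pattern or fixed weights avoids this cost. For square problems of fixed rank, the best possible constant is asymptotically between $1/9$ and $1/2$.

For fixed rank and sub-Gaussian features satisfying our assumptions, identifiability together with a guarantee for all $\nu$-incoherent targets costs $\Theta(\nu d)$ entries when $2000\nu_0\le\nu\le d$. Nearly linear landscape guarantees for this objective must therefore restrict the targets or fix one before sampling.

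We have not determined the exact constant. Our bounds also do not address factors with more than $r$ columns, weights computed from the observed values, or guarantees limited to well-conditioned targets of rank at least two.
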